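# Learning relational preference networks beyond trees

Claude

*Autonomous unpublished manuscript*

**Abstract** Koriche (2012) proved that tree-structured relational conditional preference networks (RCP-nets) with $a$ attributes can be learned online, from optimization and ranking tasks, with regret $\tilde O(a^{3/2}\sqrt T)$ for fixed domain and parent sizes. We enlarge the class and lower the bound. For optimization, we give a polynomial-time learner whose expected number of mistakes exceeds the linear loss of the best net of bounded *ancestral width* by $\tilde O(\sqrt{aT})$. These nets include all polytrees and all nets of bounded treewidth or bounded depth. For ranking, our learner competes with *all* acyclic nets, with factor $1$ on short lists and $1+\varepsilon$ on lists of any length. The rate is optimal for optimization and for pairwise comparisons. Our learners do not commit to a single net, and we show that polynomial-time learners which do, and pay its linear loss, cannot handle these classes unless NP = RP.

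**Keywords** Conditional preferences · Relational networks · Online learning · Improper learning · Treewidth

## 1 Introduction

A system that configures products or orders recommendations has to learn what its users prefer while it is serving them. Conditional preference networks (Boutilier et al. 2004) describe preferences by local rules, which state the preferred values of an attribute given the values of its parents. The RCP-nets of Koriche (2012) carry these rules over to relational data. Acyclic RCP-nets support two tasks in polynomial time: completing a partial outcome (*optimization*) and sorting a set of outcomes (*ranking*).

The guarantees for learning are narrower. In Koriche's model, the learner picks a net on each of $T$ rounds and pays a linear loss, which counts the rules contradicted by the user's response. His Theorems 4 and 5 show that, for tree-structured nets with bipartite orderings, the regret is at most

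$$a^{3/2}\sqrt{\bigl(\ln(a+1)+p\ln t+d^{p+1}\ln 2\bigr)T}\tag{1}$$

for optimization, and $\binom m2$ times this for ranking $m$ outcomes. Here $a$ is the number of controllable attributes, $t$ the number of candidate parents, $p$ the parent size and $d$ the domain size. In a tree, however, no preference can depend on two controllable attributes, as the choice of a wine may depend on both the starter and the main course.

This paper goes beyond trees. We keep a linear loss as the benchmark and charge the learner for the errors that this loss is meant to bound, namely wrong completions and discordant pairs. In the normalization of (1), our optimization learner satisfies

$$\mathbb E[\text{mistakes}]\le\min_N\text{loss}(N)+\sqrt{2a\bigl(p\ln(t+1)+d^p\ln d\bigr)T}+1 .\tag{2}$$

The minimum ranges over the acyclic nets in which the ancestors of each attribute have treewidth at most a constant $k$. Trees are the case $k=1$, and even there (2) improves the mistake bound implied by (1) by a factor of order $a$. For ranking we obtain the same rate in $a$ and $T$ against all acyclic nets, at the price of a factor $1+\varepsilon$ on long lists. In Koriche's original protocol, we reduce $a^{3/2}$ to the optimal $a$.

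Two qualifications apply. Our time per round is polynomial in $T$ as well as in the dimensions, whereas Koriche's does not depend on $T$. Also, on domains with three or more values, his ranking loss must be adjusted before it can bound the number of discordant pairs (Example 2).

The difficulty is that finding the best net in our classes is NP-hard. The learner therefore keeps independent weights for the rules of each attribute and ignores acyclicity. Given an instance, it either turns these weights into a good prediction or finds an inequality that separates them from every net of the class. The second event can occur only polynomially often. The main step is a procedure that lists the completions violating rules of total weight somewhat less than one, or else finds such an inequality.

Sect. 2 collects known tools and Sect. 3 defines the nets and their losses. Sect. 4 shows how to reason with weighted rules. Sect. 5 derives the learning theorems and the lower bounds. Sect. 6 discusses related work and Sect. 7 states open problems.

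## 2 Preliminaries

A *tree decomposition* of a hypergraph is a tree of node sets, called *bags*, such that each hyperedge lies in a bag and the bags containing any given node form a nonempty subtree. Its *width* is the largest bag size minus one. By merging nested adjacent bags, we may assume that there are no more bags than nodes.

We use three known facts.

**(F1)** Suppose that each node is a variable with a finite domain and each bag carries a distribution on its variables. If adjacent bags have the same marginal on their intersection, then some joint distribution has all the bag distributions as marginals (see Wainwright and Jordan 2008). It is obtained by sampling the bags from the root down.

**(F2)** A minimum-cost directed spanning tree with a given root can be found in polynomial time (Edmonds 1967).

**(F3)** Let $z_{ij}\ge0$ satisfy $z_{ij}+z_{ji}=1$ for distinct $i,j\in[m]$. For each fixed $\varepsilon>0$, a permutation $\pi$ minimizing $\sum_{\pi(i)<\pi(j)}z_{ij}$ within a factor $1+\varepsilon$ can be found in polynomial time (Kenyon-Mathieu and Schudy 2007). Dynamic programming over subsets finds an exact minimizer in time $2^m\,\mathrm{poly}(m)$.

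## 3 RCP-nets

### 3.1 Language

We use the framework of Koriche (2012). A schema lists classes of objects, their attributes and the references between classes. Each attribute $A$ has a domain $D_A$ with $2\le|D_A|\le d$. A *skeleton* fixes the objects and references. An *outcome* $I$ extends a skeleton by giving a value to each ground attribute $o.A$. The *block* $I[A]$ is the vector of values of all ground instances of $A$.

A *term* follows a chain of references from an object and aggregates the values of one attribute, its *suffix*, over the objects reached. Terms are evaluated in polynomial time. We fix a set $\mathcal A$ of $a$ *controllable* attributes, a set of $t$ terms, and a constant $p$.

A *parent set* $P$ for $A\in\mathcal A$ consists of at most $p$ terms starting at the class of $A$. Let $ctr(P)$ be the set of its controllable suffixes. The *context* of an object in an outcome is the vector $\boldsymbol u$ of values of these terms. Once the skeleton and the uncontrollable attributes are fixed, contexts depend only on the blocks of the attributes in $ctr(P)$.

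An *RCP-net* gives each $A\in\mathcal A$ a parent set $P_A$ and, for each context, a strict partial order on $D_A$. Its dependency graph has an edge from each member of $ctr(P_A)$ to $A$. The net is *acyclic* if this graph is acyclic, and *tree-structured* if in addition $|ctr(P_A)|\le1$ for all $A$. The *family* of $A$ is $\{A\}\cup ctr(P_A)$, and $an(A)$ consists of $A$ and its ancestors.

**Definition 1** An acyclic net has *ancestral width* at most $k$ if, for every $A\in\mathcal A$, the hypergraph on $an(A)$ formed by the families of its members has a tree decomposition of width at most $k$. We write $\mathcal N_k$ for the class of these nets, and $\mathcal N_{\rm acy}$ for the class of all acyclic nets.

*Example 1* The class $\mathcal N_1$ consists of the tree-structured nets. If any two attributes are joined by at most one directed path, as in a polytree, then the net is in $\mathcal N_p$. Indeed, each proper ancestor of $A$ has exactly one child in $an(A)$, so the families themselves serve as bags. Nets of bounded depth have ancestor sets of bounded size, and hence bounded ancestral width, although their treewidth can be linear in $a$.

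### 3.2 Losses

A net is encoded as a set of *components*, and its loss is the sum of their losses. A *value component* $(A,P,\boldsymbol u,v)$ belongs to $N$ if $P=P_A$ and $v$ is maximal in context $\boldsymbol u$.

In optimization, an instance $x$ is an outcome with some controllable values unknown, and the response $y$ is a completion of $x$. The loss $\ell_{\rm opt}$ of $(A,P,\boldsymbol u,v)$ is $1$ if, for some object $o$ with $o.A$ unknown in $x$, the context of $o$ in $y$ is $\boldsymbol u$ and its value in $y$ is not $v$. Otherwise the loss is $0$.

In ranking, $x$ consists of distinct outcomes $I_1,\dots,I_m$ with the same skeleton and the same uncontrollable values. The response is a permutation $y$, and $y(j)<y(i)$ means that $I_j$ is preferred to $I_i$. Let $M=\binom m2$, and let $K(\hat y,y)$ be the Kendall distance, that is, the number of pairs ordered differently by $\hat y$ and $y$. The loss $\ell_{\rm rank}$ of $(A,P,\boldsymbol u,v)$ counts the pairs with $y(j)<y(i)$ for which some object has context $\boldsymbol u$ in both outcomes, value $v$ in $I_i$ and another value in $I_j$.

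These are Koriche's two losses. The second does not bound $K$ when $d\ge3$.

*Example 2* Take one attribute with no parents and the ordering $3\succ1$, $3\succ2$. This net has $\ell_{\rm rank}=0$ on every comparison of $1$ with $2$. Yet if the responses are random, every learner errs half of the time.

To account for such comparisons we use *pair components* $(A,P,\boldsymbol u,v,v')$ with $v\ne v'$. This component belongs to $N$ if $P=P_A$ and $v'$ is not strictly preferred to $v$ in context $\boldsymbol u$. It *favours* $I_i$ over $I_j$ if some object has context $\boldsymbol u$ in both, value $v$ in $I_i$ and value $v'$ in $I_j$. Its loss $\ell_{\rm pair}$ counts the pairs with $y(j)<y(i)$ for which it favours $I_i$ over $I_j$. When the controllable attributes are binary, $\ell_{\rm pair}=\ell_{\rm rank}$.

### 3.3 Tables

Keeping a single maximal value in each context can only remove value components. Extending each order to a linear order can only remove pair components. Neither operation changes the dependency graph, so we restrict all comparison classes to nets of these forms.

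Group the value components by $(A,P,\boldsymbol u)$, and the pair components by $(A,P,\boldsymbol u,\{v,v'\})$. A *table* for $A$ chooses a parent set $P$ and one component from each group associated with $(A,P)$. A *selection* chooses one table per attribute. Every comparison net is a selection, but selections may be cyclic or intransitive. An attribute has at most $e^h$ tables, where $h$ is

$$h_{\rm val}=p\ln(t+1)+d^p\ln d\qquad\text{or}\qquad h_{\rm pair}=p\ln(t+1)+d^p\tbinom d2\ln2,$$

according to the type of component.

Let $\mathcal C$ be the set of components in use, and let $s=|\mathcal C|\le a(t+1)^pd^{p+2}$. For $f\in\mathbb R^{\mathcal C}$ and $Q\subseteq\mathcal C$, put $f(Q)=\sum_{C\in Q}f(C)$. We write $\ell_{x,y}\in[0,1]^{\mathcal C}$ for the vector of component losses, divided by $M$ in the case of ranking.

Let $\nu\ge1$ be a bound on $\ell_{x,y}(R)$ over all tables $R$ and all examples. On one completion or one pair of outcomes, an object charges at most one component of a table. So if each class with a controllable attribute has at most $n$ objects, we may take $\nu=\min(n,d^p)$ for value components and $\nu=\min(n,d^{p+2})$ for pair components. Bound (1) takes the loss of a net to be at most $a$, which corresponds to $\nu=1$. With losses up to $a\nu$, it is multiplied by $\nu$.

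## 4 Preference reasoning

In this section we reason with a vector $w\in[0,1]^{\mathcal C}$ of component weights, which need not be a mixture of nets. Fix a comparison class $\mathcal N$, and let $\Delta(\hat y;x,y)\in[0,\lambda]$ be the error of a prediction $\hat y$.

**Definition 2** A *$\gamma$-cut* at $w$ is a vector $f\in[0,1]^{\mathcal C}$ such that $f(N)\ge f\cdot w+\gamma$ for all $N\in\mathcal N$. A *reasoner with factor $\alpha\ge1$* takes $w$, an instance $x$ and $\delta\in(0,1)$. It returns either a $\delta^2/(3\alpha)$-cut at $w$, or a distribution over predictions such that

$$\mathbb E\,\Delta(\hat y;x,y)\le\alpha\,\ell_{x,y}\cdot w+\delta\qquad\text{for every response }y.\tag{3}$$

Our first lemma is a form of the separation-or-decomposition principle of Carr and Vempala (2002) and Hazan et al. (2018). We prove it with the gradient method of Zinkevich (2003).

**Lemma 1** *Let $Z=[0,1]^r$ and let $z\mapsto f_z$ be an affine map from $Z$ to $[0,1]^{\mathcal C}$. Suppose that an oracle returns, for each $z\in Z$, an object $Q$ and its affine cost function $c_Q:Z\to\mathbb R$, with $c_Q(z)\le\alpha f_z(N)$ for all $N\in\mathcal N$. Suppose that all linear coefficients of these maps lie in $[-1,1]$. Then, given $w$ and $\delta$, with $\mathrm{poly}(r,s,\alpha,1/\delta)$ operations and oracle calls one can find either a $\delta/(2\alpha)$-cut at $w$, or objects $Q_1,\dots,Q_H$ with*

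$$\frac1H\sum_{j=1}^Hc_{Q_j}(z)\le\alpha f_z\cdot w+\delta\qquad\text{for all }z\in Z.$$

*Proof* Put $G=1+\alpha s$, $\rho=\delta/(2rG^2)$ and $H=\lceil4r^2G^2/\delta^2\rceil$. Start from $z_1=0$. At step $j$, obtain $Q_j$ from the oracle at $z_j$ and let $\varphi_j(z)=c_{Q_j}(z)-\alpha f_z\cdot w$. If $\varphi_j(z_j)>\delta/2$, then $f_{z_j}$ is the required cut. Otherwise let $z_{j+1}$ be the Euclidean projection of $z_j+\rho\nabla\varphi_j$ onto $Z$. For every $z\in Z$,

$$\|z_{j+1}-z\|^2\le\|z_j-z\|^2-2\rho\bigl(\varphi_j(z)-\varphi_j(z_j)\bigr)+\rho^2rG^2 .$$

If no cut is found in $H$ steps, summing these inequalities gives

$$\frac1H\sum_j\varphi_j(z)\le\frac\delta2+\frac r{2\rho H}+\frac{\rho rG^2}2\le\delta.\qquad\square$$

### 4.1 Preference optimization

Here $\mathcal N=\mathcal N_k$, the loss is $\ell_{\rm opt}$, and $\Delta$ is $1$ if $\hat y\ne y$ and $0$ otherwise. Since the classes grow with $k$, we assume $k\ge p$. The reasoner first finds a short list of candidate blocks for each attribute, and then assembles these blocks into completions.

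A *derivation* of $A$ is a choice of tables for a subset of $\mathcal A$ containing $A$, such that the subset contains the controllable parents of its members and the dependencies are acyclic. Given $x$, a derivation $Q$ fills in the unknown values of its attributes in topological order, using the values chosen by its tables. Write $Q(x)[B]$ for the resulting block of $B$. Induction along the topological order shows that

$$\ell_{x,y}(Q)=0\quad\Longrightarrow\quad y[B]=Q(x)[B]\ \text{ for every attribute $B$ of }Q.\tag{4}$$

**Lemma 2** *For fixed $k$, given $A\in\mathcal A$ and $f\in[0,1]^{\mathcal C}$, one can find in polynomial time a derivation $Q$ of $A$ with $f(Q)\le f(N)$ for all $N\in\mathcal N_k$.*

*Proof* A *dated attribute* is a pair $(B,i)\in\mathcal A\times[a]$. A *clause* consists of a head $(B,i)$, a parent set $P$ for $B$, and a body that gives each member of $ctr(P)$ a date smaller than $i$. Its cost is the least value of $f$ on a table for $B$ with parent set $P$, which is found by minimizing within each group. The cost of a set of clauses is the sum of their costs.

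A *state* is a pair $(S,O)$, where $S$ is a set of at most $k+1$ dated attributes and $O\subseteq S$. A *witness* for $(S,O)$ is a set of clauses such that every member of $O$ is a head, and every member of a body is a head or lies in $S$. An attribute may be derived several times in a witness. The following rules produce witnesses.

1. The empty set is a witness for $(S,\varnothing)$. A single clause with head and body in $S$ is a witness for $(S,\{\text{its head}\})$.
2. The union of witnesses for $(S,O)$ and $(S,O')$ is a witness for $(S,O\cup O')$.
3. A witness for $(S,O)$ is a witness for $(S',O\cap S')$ whenever $S\setminus S'\subseteq O$.

There are polynomially many clauses and states. For each state, store the cheapest witness found so far. Initialize by rule 1, and then make $3a$ passes, each applying rules 2 and 3 in all possible ways to the stored witnesses. The cost of a union is at most the sum of the costs. By induction, if a state is reached by an expression with at most $j$ applications of rules 2 and 3, then after $j$ passes its stored cost is at most the total cost of the clauses at the leaves of that expression.

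Now let $N\in\mathcal N_k$. Date $an(A)$ in a topological order of $N$. Each member yields one clause, and these clauses cost at most $f(N)$ in total. Take a decomposition as in Definition 1, with at most $a$ bags, rooted at a bag containing $A$. Assign each clause to one bag containing its family. For a bag $S$, let $O_S$ be the set of members of $S$ whose clause is assigned in the subtree of $S$.

We build a witness for $(S,O_S)$ from the leaves up. If $S'$ is the parent of $S$, a member of $S\setminus S'$ occurs only in the subtree of $S$, so it belongs to $O_S$. Rule 3 therefore moves the witness to $(S',O_S\cap S')$. Rule 2 combines the witnesses of the children of $S'$ with the clauses assigned to $S'$. The resulting state is $(S',O_{S'})$, because the bags containing an attribute are connected. This expression uses each clause once and applies rules 2 and 3 at most $a+2(a-1)$ times. At the root, $O_S=S$.

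The algorithm takes the cheapest stored witness among the states $(S,S)$ in which $S$ contains a dated copy of $A$. We have shown that its cost is at most $f(N)$. In this witness every member of a body is a head. For each attribute occurring as a head, keep one clause of earliest date, together with its cheapest table. Each parent of a kept clause has a kept clause of strictly smaller date. The kept tables thus form a derivation of $A$ of no greater cost. □

For the second stage, fix $x$ and suppose that each attribute $A$ has a nonempty list $L_A$ of blocks compatible with $x$. A *local distribution* $\mu$ assigns to each set $S$ of at most $k+1$ attributes a distribution $\mu_S$ on $\prod_{A\in S}L_A$, consistently under marginalization. These constraints are a relaxation of the kind introduced by Sherali and Adams (1990).

The loss of a component $C=(A,P,\boldsymbol u,v)$ depends only on the blocks of $F=\{A\}\cup ctr(P)$. Let $\ell_\mu(C)$ be its expectation under $\mu_F$. Number the attributes $A_1,\dots,A_a$ arbitrarily. A *prefix* of length $i$ is a member $b$ of $L_{A_1}\times\dots\times L_{A_i}$. We say that $\mu$ *extends* $b$ if $\mu_{\{A_j\}}$ is concentrated on $b_j$ for each $j\le i$.

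**Lemma 3** *If $\mu^1,\dots,\mu^q$ extend $q$ distinct prefixes of the same length, then $\sum_j\ell_{\mu^j}(N)\ge q-1$ for all $N\in\mathcal N_k$.*

*Proof* At most one of the prefixes agrees with $N(x)$. Let $\mu$ extend any other one. Then $\mu$ fixes the block of some attribute $A$ to a value different from $N(x)[A]$. Let $Q$ be the restriction of $N$ to $an(A)$, which is a derivation of $A$.

By (F1) and Definition 1, there is a joint distribution on the blocks of $an(A)$ that agrees with $\mu$ on every family of $Q$. Each assignment in its support differs from $Q(x)$ at $A$, so by (4) it gives $Q$ a loss of at least $1$. Taking expectations yields $\ell_\mu(N)\ge\ell_\mu(Q)\ge1$. □

**Theorem 1** *For fixed $k$, optimization with respect to $\mathcal N_k$ has a reasoner with factor $1$ that runs in time polynomial in $s$, $1/\delta$ and the size of $x$.*

*Proof* Put $c(y)=\ell_{x,y}\cdot w$, and call a completion $y$ *plausible* if $c(y)<1-\delta$.

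*Lists.* For each attribute $A$, apply Lemma 1 with $f_z=z$, $c_Q(z)=z(Q)$ and the oracle of Lemma 2. If a cut is found, return it. Otherwise we obtain derivations $Q_1,\dots,Q_H$ of $A$, and we set $L_A=\{Q_j(x)[A]:j\le H\}$. If $y$ is plausible, taking $z=\ell_{x,y}$ shows that the integers $\ell_{x,y}(Q_j)$ have average less than $1$. One of them is zero, so $y[A]\in L_A$ by (4).

*Search.* For a prefix $b$, let $g(b)$ be the minimum of $\ell_\mu\cdot w$ over the local distributions extending $b$. This is a feasible linear program of polynomial size. Point masses are local distributions, so $g(b)\le c(y)$ whenever $y\in\prod_AL_A$ extends $b$. Equality holds when $b$ has length $a$.

Let $\mathcal B_0$ contain the empty prefix. Let $\mathcal B_i$ consist of the one-block extensions $b$ of members of $\mathcal B_{i-1}$ that satisfy $g(b)<1-\delta$. After computing $\mathcal B_i$, test whether

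$$\sum_{b\in\mathcal B_i}\bigl(1-g(b)\bigr)\le1+\delta.\tag{5}$$

Each summand exceeds $\delta$. So while (5) holds we have $|\mathcal B_i|\le2/\delta$, and the next stage takes polynomial time.

*Cut.* If (5) fails, add members of $\mathcal B_i$ one at a time until their sum first exceeds $1+\delta$. This selects $q\le2+1/\delta\le3/\delta$ prefixes. Let $f$ be the average of the vectors $\ell_\mu$ of their optimal local distributions. Then $f\cdot w<(q-1-\delta)/q$, whereas Lemma 3 gives $f(N)\ge(q-1)/q$ for all $N\in\mathcal N_k$. Hence $f$ is a $\delta^2/3$-cut, and we return it.

*Prediction.* If (5) never fails, $\mathcal B_a$ is exactly the set of plausible completions. Predict each $y\in\mathcal B_a$ with probability $(1-c(y))/(1+\delta)$. By (5) these probabilities sum to at most $1$, and we put the remaining mass on an arbitrary completion. For a plausible response $y$, the probability of error is at most $(c(y)+\delta)/(1+\delta)$. For any other response it is at most $1\le c(y)+\delta$. This proves (3). □

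### 4.2 Preference ranking

For ranking, no restriction on width is needed. We take $\mathcal N=\mathcal N_{\rm acy}$, the loss $\ell_{\rm pair}$, and $\Delta=K/M$.

**Theorem 2** *For each fixed $\varepsilon>0$, ranking with respect to $\mathcal N_{\rm acy}$ has a reasoner with factor $1+\varepsilon$ that runs in time polynomial in $s$, $1/\delta$ and the size of $x$. Factor $1$ is attained in $2^m$ times polynomial time.*

*Proof* Let $z\in[0,1]^M$ have coordinates $z_{ij}$ for $i<j$, and put $z_{ji}=1-z_{ij}$. For a permutation $\pi$ and a component $C$, define

$$c_\pi(z)=\frac1M\sum_{\pi(i)<\pi(j)}z_{ij},\qquad f_z(C)=\frac1M\sum_{(i,j):\ C\text{ favours }I_i\text{ over }I_j}z_{ij}.$$

Since $z_{ij}+z_{ji}=1$, we have $f_z\in[0,1]^{\mathcal C}$.

Let $N$ be an acyclic net with linear orders. We sort $x$ lexicographically, following Boutilier et al. (2004). List the ground attributes so that all instances of an attribute follow all instances of its controllable parents, and split the outcomes successively by the values of these ground attributes. When a group is split on $o.A$, its members agree on everything earlier, so $o$ has the same context in all of them. Arrange the subgroups by the order that $N$ gives to this context.

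As the outcomes are distinct, the result is a permutation $\pi_N$. If $\pi_N(i)<\pi_N(j)$, the split that separates $I_i$ from $I_j$ exhibits a component of $N$ favouring $I_i$ over $I_j$. Therefore $c_{\pi_N}(z)\le f_z(N)$ for all $z$.

By (F3) we can thus find, for any $z$, a permutation $\pi$ with $c_\pi(z)\le\alpha f_z(N)$ for all $N\in\mathcal N_{\rm acy}$, where $\alpha$ is $1+\varepsilon$ or $1$. Apply Lemma 1 with this oracle. It returns a cut or a list of permutations, and in the second case we predict uniformly from the list. Given a response $y$, set $z_{ij}=1$ if $y(j)<y(i)$ and $z_{ij}=0$ otherwise. Then $c_\pi(z)=K(\pi,y)/M$ and $f_z=\ell_{x,y}$, so the conclusion of Lemma 1 is (3). □

## 5 Preference learning

On round $\tau=1,\dots,T$, the learner sees $x_\tau$, predicts $\hat y_\tau$ and then receives $y_\tau$. The sequence of examples is arbitrary, and $T\ge2$ is known. We call a learner *efficient* if its running time is polynomial in $a$, $t$, $d$, $T$ and the size of the instances. A learner is *committed* if, as in Koriche's protocol, it chooses an acyclic net before seeing $x_\tau$ and pays the linear loss of that net.

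For $\theta\in\mathbb R^{\mathcal C}$, let $\mathbb P_\theta(Q)\propto e^{\theta(Q)}$ be a distribution over *all* selections, and put $w_\theta(C)=\mathbb P_\theta[C\in Q]$. The tables of different attributes are independent. The normalizing constant for one attribute is

$$\sum_P\ \prod_{\text{groups }\Gamma\text{ of }(A,P)}\ \sum_{C\in\Gamma}e^{\theta(C)},$$

so $w_\theta$ can be computed with polynomially many operations. Our algorithm, shown in Fig. 1, runs Hedge (Freund and Schapire 1997) on this distribution and treats cuts as additional gains.

> **Parameters:** a reasoner with factor $\alpha$; $\ \delta=1/T$, $\ \gamma=\delta^2/(3\alpha)$, $\ \eta=\sqrt{2ah/(\lambda\nu T)}$
>
> **Initialization:** $\theta=0$
>
> **Rounds:** for $\tau=1,\dots,T$
> 1. Call the reasoner on $(w_\theta,x_\tau,\delta)$. While it returns a cut $f$, add $(4\gamma/s^2)f$ to $\theta$ and call it again.
> 2. Draw $\hat y_\tau$ from the distribution returned.
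> 3. Receive $y_\tau$. Put $\ell_\tau=\ell_{x_\tau,y_\tau}$, $\ c_\tau=\ell_\tau\cdot w_\theta$ and $\beta_\tau=\lambda/\max(\lambda,c_\tau)$.
> 4. Subtract $\eta\beta_\tau\ell_\tau$ from $\theta$.

**Fig. 1** Hedge with cuts

We count real operations in the weight updates at unit cost. The reasoners need only polynomially many bits of $w_\theta$. Indeed, rounding it down within $\ell_1$-distance $\gamma/2$ preserves (3) and at worst halves the margin of a cut, and the analysis below applies with $\gamma/2$ in place of $\gamma$.

**Lemma 4** *Hedge with cuts makes polynomially many calls to the reasoner, and for every $N\in\mathcal N$,*

$$\mathbb E\sum_\tau\Delta(\hat y_\tau;x_\tau,y_\tau)\le\alpha\Bigl(\sum_\tau\ell_\tau(N)+\sqrt{2\lambda\nu ahT}\Bigr)+1 .$$

*Proof* The potential $\Phi(\theta)=-\ln\mathbb P_\theta(N)$ is nonnegative, and $\Phi(0)\le ah$. For any vector $g$,

$$\Phi(\theta+g)-\Phi(\theta)=-g(N)+\ln\mathbb E_\theta\,e^{g(Q)} .$$

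Consider a cut $f$, and let $\sigma=4\gamma/s^2$. The variable $f(Q)$ lies in $[0,s]$ and has mean $f\cdot w_\theta$. By Hoeffding's lemma, the potential changes by at most

$$-\sigma\gamma+\sigma^2s^2/8=-2\gamma^2/s^2.$$

Now consider step 4, and put $\bar c_\tau=\beta_\tau c_\tau=\min(\lambda,c_\tau)$. We have $e^{-\xi}\le1-\xi+\xi^2/2$ for $\xi\ge0$, and $\ell_\tau(R)^2\le\nu\,\ell_\tau(R)$ for each table $R$. Since the tables are independent and $\ln(1+\xi)\le\xi$,

$$\ln\mathbb E_\theta\,e^{-\eta\beta_\tau\ell_\tau(Q)}\le-\eta\beta_\tau c_\tau+\tfrac12\eta^2\beta_\tau^2\nu c_\tau\le-\eta\bar c_\tau+\tfrac12\eta^2\nu\lambda .$$

So this step changes the potential by at most $\eta\ell_\tau(N)-\eta\bar c_\tau+\eta^2\nu\lambda/2$.

We have $\ell_\tau(N)\le a\nu$ and $T\eta^2\nu\lambda/2=ah$. As the potential stays nonnegative, the total number of cuts is at most $(2ah+\eta a\nu T)s^2/(2\gamma^2)$, which is polynomial. Summing all changes of potential also gives

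$$\sum_\tau\bar c_\tau\le\sum_\tau\ell_\tau(N)+\frac{ah}\eta+\frac{\eta\nu\lambda T}2=\sum_\tau\ell_\tau(N)+\sqrt{2\lambda\nu ahT}.$$

Finally, by (3) the expected error on round $\tau$ is at most $\min(\lambda,\alpha c_\tau+\delta)\le\alpha\bar c_\tau+1/T$. □

### 5.1 Applications

Write $L_{\rm opt}(N)$ and $L_{\rm pair}(N)$ for the cumulative losses of $N$, without division by $M$. Lemma 4 with $\lambda=1$, applied to the reasoners of Theorems 1 and 2, gives our two main results.

**Theorem 3** *For every fixed $k$, there is an efficient learner for optimization tasks such that, on every sequence of $T$ examples,*

$$\mathbb E\,\bigl|\{\tau:\hat y_\tau\ne y_\tau\}\bigr|\le\min_{N\in\mathcal N_k}L_{\rm opt}(N)+\sqrt{2\nu ah_{\rm val}T}+1 .$$

**Theorem 4** *For every fixed $\alpha>1$, there is an efficient learner for ranking tasks such that, on every sequence of $T$ examples,*

$$\mathbb E\sum_\tau K(\hat y_\tau,y_\tau)\le\alpha\min_{N\in\mathcal N_{\rm acy}}L_{\rm pair}(N)+\binom m2\Bigl(\alpha\sqrt{2\nu ah_{\rm pair}T}+1\Bigr).$$

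*If $m=O(\log(sT))$, and in particular for pairwise comparisons, this also holds with $\alpha=1$.*

The method also improves (1) with Koriche's class, losses and protocol unchanged. This special case is in essence an application of the idea behind Component Hedge (Koolen et al. 2010).

**Theorem 5** *There is an efficient committed learner that plays tree-structured nets with bipartite orderings and has regret at most $a\nu\sqrt{2h_{\rm val}T}+1$ against $\mathcal N_1$ for $\ell_{\rm opt}$. The same holds for $\ell_{\rm rank}$, with the bound multiplied by $\binom m2$.*

*Proof* Given $z\in[0,1]^{\mathcal C}$, form a digraph on $\mathcal A$ and an extra root. The edge from $B$ to $A$ has the least cost $z(R)$ of a table $R$ for $A$ with $ctr(P)=\{B\}$, if there is one. The edge from the root to $A$ is defined likewise with $ctr(P)=\varnothing$. By (F2), we can minimize $z(N)$ over $\mathcal N_1$.

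Lemma 1 with $f_z=z$ and $c_Q(z)=z(Q)$ now gives a reasoner with factor $1$ whose predictions are nets and whose error is their normalized linear loss. These nets have one maximal value per context, so their orderings can be taken to be stars. The reasoner does not read $x$. Apply Lemma 4 with $\lambda=a\nu$. □

### 5.2 Lower bounds

The first bound uses the standard device of random responses on a shattered set (see Ben-David et al. 2009).

**Theorem 6** *Let $t\ge p\ge1$, let $q=\max(d^p,\lfloor\log_2t\rfloor)$, and let $T$ be a multiple of $aq$. There is a schema, with examples satisfying $\nu=1$, for which the following holds both in optimization and in ranking with $m=2$.*

1. *For every learner there is a sequence on which its expected number of mistakes exceeds the loss of the best net of $\mathcal N_1$ by at least $\sqrt{aqT/8}$.*
2. *For every committed learner there is a sequence on which its regret against $\mathcal N_1$ is at least $a\sqrt{qT/8}$.*

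*Proof* Take one object with $a$ binary controllable attributes and $t$ uncontrollable attributes of domain size $d$. The latter are the terms, so every net is in $\mathcal N_1$.

There are $q$ assignments to the uncontrollable attributes on which tables realize every Boolean function. If $q=d^p$, use all assignments to the first $p$ attributes. Otherwise, let $2^q\le t$ attributes display all binary patterns on the $q$ assignments. We also use that, among $r$ fair coin tosses, the expected size of the minority is at most $r/2-\sqrt{r/8}$. This is Khinchin's inequality with its best constant (Szarek 1976).

For (1), devote $T/(aq)$ rounds to each pair of a controllable attribute and an assignment. Only that attribute is unknown, and its value in the response is a fair coin. Any learner makes $T/2$ mistakes on average. The net that follows the majority for each pair has expected loss at most $T/2-aq\sqrt{T/(8aq)}$. For ranking, present the two completions and prefer the one chosen by the coin.

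For (2), devote $T/q$ rounds to each assignment. All controllable attributes are unknown and receive independent coins. A committed learner has expected loss at least $aT/2$, and the majority net has expected loss at most $aT/2-aq\sqrt{T/(8q)}$. For ranking, prefer the random completion to the one with all controllable values flipped. The component losses are the same. □

For fixed $p$ we have $h_{\rm val}=O(q\ln d)$ and $h_{\rm pair}=O(qd^2)$. So for fixed $p$ and $d$, the additive terms of Theorems 3–5 are optimal up to a constant, for optimization and for pairwise comparisons.

The next theorem shows why the main results use uncommitted learners, and why Theorem 4 has a factor $\alpha>1$ on long lists. Call a regret bound *polynomial* if it is at most $T^{1-c}$ times a polynomial in the dimensions, for some constant $c>0$.

**Theorem 7** *Unless NP = RP, the following statements hold.*

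1. *No efficient committed learner has polynomial regret against $\mathcal N_3$, for optimization or for ranking with $m=2$, even if $p=3$ and $d=2$.*
2. *If $m$ and $d$ are unbounded, no efficient learner has expected total Kendall distance within a polynomial regret bound of $\min_{N\in\mathcal N_{\rm acy}}L_{\rm pair}(N)$.*

*Proof* (1) Maximum independent set is NP-hard on graphs of maximum degree three (Garey et al. 1976). Given such a graph, take one object with a binary controllable attribute for each vertex, and use these attributes as terms. To draw an example, choose an attribute $A$ uniformly and leave it unknown. Give the others independent uniform values, and let the response set $A$ to the parity of its neighbours. For ranking, prefer this completion to the other one.

For an acyclic net $N$, let $U(N)$ be the set of attributes whose parents include all their neighbours. By acyclicity, $U(N)$ is independent. If the chosen attribute is outside $U(N)$, its value is independent of its context. So $N$ has expected loss at least $(a-|U(N)|)/(2a)$.

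Let $U^*$ be a maximum independent set. Give its members their parity tables and give the other attributes no parents. This net lies in $\mathcal N_3$ and has expected loss $(a-|U^*|)/(2a)$. On independent examples, the expected regret is therefore at least $T/(2a)$ times the probability that no net $N_\tau$ played by the learner has $|U(N_\tau)|=|U^*|$. For a polynomially large $T$, a polynomial regret bound is at most $T/(4a)$. We then find a maximum independent set with probability at least $1/2$.

(2) Given $V$ rankings of $[m]$, it is NP-hard to find a ranking of least total Kendall distance to them (Bartholdi et al. 1989). Take one object and one attribute with $m$ values. Let every instance list all the values, and draw each response uniformly from the given rankings. The loss $\ell_{\rm pair}$ of a linear order is its Kendall distance to the response. A nonoptimal prediction has expected excess loss at least $1/V$. As in (1), polynomially many rounds produce an optimal ranking with probability at least $1/2$.

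In both cases the value of a proposed solution can be checked, so NP = RP would follow. □

## 6 Related work

### 6.1 Learning preference networks

The closest work is Koriche (2012), from which we take the model, the value components and the losses $\ell_{\rm opt}$ and $\ell_{\rm rank}$. For acyclic CP-nets of bounded in-degree, Dimopoulos et al. (2009) proved that finding a consistent net is NP-hard, and gave a PAC learner for comparisons that are transparently entailed by a target net. Koriche and Zanuttini (2010) and Alanazi et al. (2020) study exact learning with queries. Labernia et al. (2017) learn acyclic nets online from noisy comparisons of outcomes that differ in one attribute.

Theorem 4 needs no queries, target net or noise model, and its outcomes may differ on any number of controllable attributes. Its benchmark is the linear loss, which can be positive on a comparison that the net entails. It therefore makes no claim about learning the entailment relation itself.

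### 6.2 Online learning of combinatorial structures

Component Hedge (Koolen et al. 2010) removes the extra range factor from the regret of Expanded Hedge by maintaining a point in the convex hull of the hypotheses. Koriche (2018) studies such strategies on compiled decision spaces, and Bhattacharyya et al. (2024) combine exponential weights with structure sampling to learn Bayesian networks. These methods are efficient when one can optimize over the structures or sample them. Optimization is NP-hard for polytrees (Dasgupta 1999) and for networks of bounded treewidth (Korhonen and Parviainen 2013).

Alternating cuts with predictions from an infeasible point goes back to Kakade et al. (2009), Garber (2017) and Hazan et al. (2018), and Lemmas 1 and 4 follow that scheme. Applied to whole nets with factor $1$, it would need an oracle returning an acyclic net as good as every net of $\mathcal N_k$. The proof of Theorem 7 shows that this problem is NP-hard. What we add is the pair of reasoners in Sect. 4, which work on the current instance and never construct such a net. Lemma 2 is related to the dynamic program of Feldmann and Marx (2016) for directed Steiner networks with solutions of small treewidth.

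Comparing a learner's actual errors with the surrogate loss of a hypothesis is familiar from the Perceptron and from work on surrogate regret (van der Hoeven 2020; Sakaue et al. 2024). In that work the comparison problem is convex, whereas here it is NP-hard.

## 7 Conclusions

Efficient online learning of RCP-nets extends well beyond trees once the learner is judged by its predictions. It reaches all nets of bounded ancestral width for optimization and all acyclic nets for ranking, with an additive term that grows as $\sqrt a$ in place of $a^{3/2}$. Two questions remain.

*Unbounded width* We do not know whether Theorem 3 holds for all acyclic nets. Both stages of the reasoner use the bound on ancestral width, through Lemmas 2 and 3.

*Time per round* Our running times are polynomials of high degree, and they depend on $T$ because the reasoners work to accuracy $1/T$. It is open whether the same bounds can be reached with a time per round that is polynomial in the dimensions alone.
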